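# Accelerating fixed point and forward-backward iterations with log log N restarts: the optimal trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial and viscosity methods correct an underlying iteration after every step or two. We determine how many corrections acceleration requires. Let $T$ be a nonexpansive mapping of a real Hilbert space with a fixed point within distance $R$ of the initial point. Suppose that $N$ evaluations of $T$ must be arranged in at most $K$ runs of Mann steps. The starting point of each run and the final output may depend arbitrarily on all earlier information. We show that Picard iteration, restarted from suitable averages, reaches a residual $O(RN^{-1+2^{-K}})$. In infinite dimension we prove a matching lower bound, even for randomized methods. The constants are independent of $N$ and $K$. Hence $\log_2\log_2N+O(1)$ restarts are sufficient, and in the worst case necessary, for the optimal order $R/N$. For objective values in $L$-smooth convex minimization, the corresponding worst-case order is $LR^2/(NK)$ for $K\le N$. Nesterov's rate therefore needs a number of corrections proportional to $N$.

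**Keywords:** Hilbert space; fixed point; variational inclusion; inertia; viscosity; restart; ergodic mean; oracle complexity

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C60

## 1. Introduction

In what follows, $\mathbb H$ is a real Hilbert space, $[x,y]$ is the segment joining $x$ and $y$, and $P_C$ is the metric projection onto a closed convex set $C$.

The fixed point problem for a nonexpansive mapping $T:\mathbb H\to\mathbb H$ is:

$$\text{find } p\in\mathbb H \text{ with } Tp=p .$$

We measure the error of a point $x$ by its residual $\|x-Tx\|$, and we let $R$ bound the distance from the initial point to $\operatorname{Fix}(T)$. The basic method is that of Mann [16]:

$$x_{k+1}=(1-t_k)x_k+t_kTx_k,\qquad t_k\in[0,1]. \tag{1.1}$$

For $t_k=1/2$, its residual after $N$ steps is $O(R/\sqrt N)$; see [8].

A principal example is the variational inclusion problem

$$\text{find } p\in\mathbb H \text{ with } 0\in(B+G)p,$$

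where $B$ is $\kappa$-inverse strongly monotone and $G$ is maximal monotone. For $0<\mu\le2\kappa$, its solutions are the fixed points of the nonexpansive forward-backward mapping [4, 15]

$$T_\mu=(I+\mu G)^{-1}(I-\mu B).$$

Two kinds of correction are commonly added to (1.1). Halpern [11] and Moudafi [17] pull the iterate towards an anchor or towards its image under a contraction. Alvarez and Attouch [1] add an inertial term. Suitable corrections improve the residual to $O(R/N)$, as shown by Sabach and Shtern [20], Lieder [14] and Kim [13]. Park and Ryu [19] proved that Lieder's bound $2R/(N+1)$ is optimal among deterministic methods. The fixed-coefficient methods that attain it exactly were characterized in [24].

Recently, Filali et al. [9] proposed the hybrid scheme

$$u_k=\psi_kQ(w_k)+(1-\psi_k)\big[Sw_k+\sigma_k(w_k-w_{k-1})\big],\qquad w_{k+1}=T_{\mu_k}T_{\mu_k}u_k ,$$

where $S$ is nonexpansive and $Q$ is a contraction. They left the comparison of convergence rates as a problem for future work. Their scheme makes *two* forward-backward steps for each correction. This suggests a basic question: **how rarely can one correct the iteration and still accelerate it?**

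We call every step that is not of the form (1.1) a *restart*. Restarts cut the computation into *runs*. We prove that the best worst-case residual obtainable from $N$ evaluations in $K$ runs is

$$\Theta\big(R\,N^{-1+2^{-K}}\big), \tag{1.2}$$

with absolute constants. The upper bound holds in every Hilbert space (Corollary 3.1). The lower bound holds in separable infinite-dimensional Hilbert space, for deterministic and randomized methods (Theorem 3.2). In the same sense, we solve the corresponding problem for objective values in smooth convex minimization (Theorem 4.2). The orders are as follows.

| Number of runs $K$ | $1$ | $2$ | $3$ | $\lceil\log_2\log_2N\rceil$ | $N$ |
|---|---|---|---|---|---|
| Fixed point residual | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-7/8}$ | $N^{-1}$ | $N^{-1}$ |
| Convex objective gap | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $(N\log\log N)^{-1}$ | $N^{-2}$ |

Thus a single restart already improves the exponent of the residual. An unmodified forward-backward solver reaches the optimal residual order if it is restarted about $\log_2\log_2N$ times. In contrast, Nesterov's acceleration of objective values needs $\Omega(N)$ corrections.

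Several ingredients are known. Our estimate for averages is Zarantonello's inequality [25]. The idea of moving along an orbit before averaging comes from nonlinear ergodic theory [3, 6]. Restarting from an average is used in [2] to obtain linear convergence under a sharpness assumption, which we do not make. Extrapolation from a stored orbit is studied in [21]. Our lower bounds use the technique of hiding coordinates from an algorithm [7, 18, 22], and a similar $\log\log$ threshold occurs for batched bandits [10]. To our knowledge, the trade-off (1.2), the averaging scheme that attains it, and the mapping that proves its optimality are new.

## 2. Preliminaries

**Definition 2.1.** A *method with $N$ evaluations* queries an oracle at points $x_1,\dots,x_N\in\mathbb H$ and outputs a point $x_{N+1}$. Each $x_k$ is a measurable function of a random seed and of the earlier answers.

For the fixed point problem, the answer at $x$ is $Tx$. We speak of an *$(N,K)$-method* if, whatever the seed and the answers,

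$$x_{k+1}\in[x_k,Tx_k]$$

for all but at most $K-1$ indices $k\in\{1,\dots,N-1\}$. The exceptional steps are the *restarts*. They divide $x_1,\dots,x_N$ into at most $K$ *runs*.

**Remark 2.1.** The relaxation parameters, restart times, restart points and output may all be chosen adaptively. There is no linear span assumption. A method that needs fewer than $N$ evaluations can repeat its last query.

For a nonexpansive $T$ and an integer $j\ge1$, put

$$M_jx=\frac1j\sum_{l=0}^{j-1}T^lx,\qquad \operatorname{Var}_j(x)=\frac1j\sum_{l=0}^{j-1}\|T^lx-M_jx\|^2=\frac1{2j^2}\sum_{l,l'=0}^{j-1}\|T^lx-T^{l'}x\|^2 .$$

The last expression shows that

$$\operatorname{Var}_j(Tx)\le \operatorname{Var}_j(x)\le\frac1{2j^2}\sum_{l,l'=0}^{j-1}\|x-T^{|l-l'|}x\|^2. \tag{2.1}$$

**Lemma 2.1.** *Let $k,i\ge0$ and $y=M_jT^kx$. Then*

$$\|y-T^iy\|\le\frac ij\|x-T^jx\|+\big(\operatorname{Var}_j(T^kx)-\operatorname{Var}_j(T^{k+i}x)\big)^{1/2}.$$

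*Proof.* Expanding the squares about the mean $M_jT^{k+i}x$ gives Zarantonello's inequality:

$$\|T^iy-M_jT^{k+i}x\|^2+\operatorname{Var}_j(T^{k+i}x)=\frac1j\sum_{l=0}^{j-1}\|T^iy-T^{k+i+l}x\|^2\le \operatorname{Var}_j(T^kx).$$

Moreover, $M_jT^{l+1}x-M_jT^lx=(T^{l+j}x-T^lx)/j$ has norm at most $\|x-T^jx\|/j$. Hence $\|M_jT^{k+i}x-y\|\le(i/j)\|x-T^jx\|$. The triangle inequality finishes the proof. □

The next lemma is a version of the coordinate-hiding argument. Let $E=E_1\oplus\dots\oplus E_m$ be a finite-dimensional Euclidean space. Let $\Pi_s$ be the projection that sets the blocks $z_s,\dots,z_m$ of $z\in E$ to zero. Given continuous maps $\varphi:E\to\mathbb R$ and $\Psi:E\to E$, we call a point $z$

- *$s$-small* if $\|z_i\|\le1$ for all $i\ge s$;
- *$s$-blind* if $\varphi(z)=\varphi(\Pi_sz)$ and $\Psi(z)=\Pi_s\Psi(\Pi_sz)$.

A linear isometry $V:E\to\mathbb H$ defines the oracle

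$$\mathcal O(x)=\big(\varphi(V^*x),\,V\Psi(V^*x)\big).$$

For fixed point problems we take $\varphi=0$.

**Lemma 2.2.** *Let $\mathbb H$ be separable and infinite-dimensional. For every method with $N$ evaluations and every $\delta\in(0,1)$, there is an isometry $V$ such that, with probability at least $1-\delta$, the points $z^k=V^*x_k$ generated with the oracle $\mathcal O$ satisfy*

$$z^1,\dots,z^{k-1}\text{ are }s\text{-blind}\ \Longrightarrow\ z^k\text{ is }s\text{-small} \tag{2.2}$$

*for all $s\le m$ and $k\le N+1$.*

*Proof.* Fix an orthonormal sequence $(e_\nu)$ in $\mathbb H$. We choose the restrictions $V_s=V|_{E_s}$ one after another. The truncated oracle

$$\mathcal O_s(x)=\big(\varphi(\Pi_sV^*x),\,V\Pi_s\Psi(\Pi_sV^*x)\big)$$

depends only on $V_1,\dots,V_{s-1}$. Let $x_k^{(s)}$ be the random points that the method generates with this oracle. The same seed is used for every $s$.

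For each random vector $X$, Bessel's inequality gives $\langle X,e_\nu\rangle\to0$ almost surely, and hence in probability. We can therefore let $V_s$ map an orthonormal basis of $E_s$ to unused vectors $e_\nu$ with indices so large that, with probability at least $1-\delta/m$,

$$\|V_s^*x_k^{(r)}\|\le1\qquad\text{for all } r\le s,\ k\le N+1 .$$

Suppose that all these $m$ events occur. If $z^1,\dots,z^{k-1}$ are $s$-blind, then $\mathcal O$ and $\mathcal O_s$ agree at $x_1,\dots,x_{k-1}$. By induction on the queries, $x_k=x_k^{(s)}$. Thus $z^k$ is $s$-small. □

**Lemma 2.3.** [23] *Let $a_l\ge0$ satisfy $a_l\le(1-\beta_l)a_{l-1}+\beta_lb_l$, where $\beta_l\in(0,1)$, $\sum\beta_l=\infty$ and $\limsup b_l\le0$. Then $a_l\to0$.*

## 3. Main contribution

### 3.1. The algorithms and their rate

We use the following assumptions.

$(\mathbf A_1)$ $T:\mathbb H\to\mathbb H$ is nonexpansive and has a fixed point $p$ with $\|w_0-p\|\le R$.

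$(\mathbf A_2)$ The window lengths $j_1\ge\dots\ge j_m\ge j_{m+1}=1$ and the waiting limits $n_1,\dots,n_m$ are positive integers.

---

**Algorithm 3.1.** Restarted averaging with random waiting times

Choose $w_0$. For $s=1,\dots,m$:

**Step 1.** Draw $k_s$ uniformly from $\{0,\dots,n_s-1\}$, independently of the past.

**Step 2.** Iterate $T$ from $w_{s-1}$ and set

$$w_s=\frac1{j_s}\sum_{l=k_s}^{k_s+j_s-1}T^lw_{s-1}.$$

Return $w_m$.

---

**Algorithm 3.2.** Deterministic restarted averaging

Proceed as in Algorithm 3.1, but let $k_s$ be the least minimizer of

$$k\longmapsto \operatorname{Var}_{j_s}(T^kw_{s-1})+\frac{k}{n_s}\operatorname{Var}_{j_s}(w_{s-1}),\qquad 0\le k\le n_s+j_s .$$

---

**Remark 3.1.** In both algorithms, stage $s$ is a single Picard run with at most $n_s+2j_s-1$ evaluations. Neither algorithm needs to know $R$. Both satisfy $\|w_s-q\|\le\|w_{s-1}-q\|$ for all $q\in\operatorname{Fix}(T)$. Algorithm 3.1 stores only the current iterate and one running sum.

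**Theorem 3.1.** *Under $(A_1)$ and $(A_2)$, Algorithm 3.2 satisfies*

$$\|w_m-Tw_m\|\le\frac{2R}{j_1}\prod_{s=1}^m\Big(1+\frac{j_s}{\sqrt{2n_sj_{s+1}}}\Big). \tag{3.1}$$

*For Algorithm 3.1, the same bound holds for $(\mathsf E\|w_m-Tw_m\|^2)^{1/2}$.*

*Proof.* We treat both algorithms together; for Algorithm 3.2 the expectations can be omitted. Define

$$\Delta_s=\max_{0\le i\le j_s}\big(\mathsf E\|w_{s-1}-T^iw_{s-1}\|^2\big)^{1/2},\qquad 1\le s\le m+1 .$$

Then $\Delta_1\le2R$, and $\Delta_{m+1}$ is the quantity to be bounded.

Fix $s\le m$ and write $v_k=\operatorname{Var}_{j_s}(T^kw_{s-1})$. By (2.1), the sequence $(v_k)$ is nonincreasing and $\mathsf Ev_0\le\Delta_s^2/2$. We claim that

$$\mathsf E(v_{k_s}-v_{k_s+i})\le\frac i{n_s}\,\mathsf Ev_0,\qquad 0\le i\le j_s. \tag{3.2}$$

For Algorithm 3.1, the expectation conditional on $w_{s-1}$ equals

$$\frac1{n_s}\sum_{k=0}^{n_s-1}(v_k-v_{k+i})=\frac1{n_s}\sum_{l=0}^{i-1}(v_l-v_{n_s+l})\le\frac{iv_0}{n_s}.$$

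For Algorithm 3.2, comparison with $k=0$ shows that $k_s\le n_s$. Hence $k_s+i$ lies in the range of the minimization, and comparison with this index gives (3.2).

Lemma 2.1, Minkowski's inequality and (3.2) now yield

$$\big(\mathsf E\|w_s-T^iw_s\|^2\big)^{1/2}\le\Big(\frac i{j_s}+\sqrt{\frac i{2n_s}}\Big)\Delta_s,\qquad 0\le i\le j_s .$$

Taking the maximum over $i\le j_{s+1}$ and dividing by $j_{s+1}$, we obtain

$$\frac{\Delta_{s+1}}{j_{s+1}}\le\Big(1+\frac{j_s}{\sqrt{2n_sj_{s+1}}}\Big)\frac{\Delta_s}{j_s}.$$

Iterating this inequality proves (3.1). □

By (3.1), a run of length about $n$ allows the window to shrink from $j$ to $j^2/n$ at the price of a bounded factor. The ratio $j/n$ is thus squared at each restart.

**Corollary 3.1.** *Assume $(A_1)$ and let $N,K\ge1$. Put*

$$\lambda_s=8^{-s-1}N^{1-2^{s-1-K}},\qquad j_s=\lceil\lambda_s\rceil,\qquad n_s=\lceil2^{-s-1}N\rceil,$$

*and let $m\ge0$ be the least integer with $j_{m+1}=1$. Then Algorithm 3.2 is an $(N,K)$-method, and*

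$$\|w_m-Tw_m\|\le640\,R\,N^{-1+2^{-K}}. \tag{3.3}$$

*The same is true of Algorithm 3.1, with the residual measured in root mean square.*

*Proof.* The sequence $(\lambda_s)$ decreases and $\lambda_{K+1}<1$, so $m\le K$. For $s\le m$ we have $\lambda_s>1$, and so $j_s\le2\lambda_s$. The number of evaluations is at most

$$\sum_{s=1}^m(n_s+2j_s-1)\le N\sum_{s\ge1}\big(2^{-s-1}+4\cdot8^{-s-1}\big)<N .$$

Since $\lambda_s^2/\lambda_{s+1}=8^{-s}N$, we have $j_s/\sqrt{2n_sj_{s+1}}\le2^{1-s}$. Finally,

$$\prod_{s\ge1}(1+2^{1-s})\le3e^{1/2}<5,\qquad \frac{2R}{j_1}\le128RN^{-1+2^{-K}}.$$

Theorem 3.1 gives (3.3). □

### 3.2. The lower bound

**Theorem 3.2.** *Let $\mathbb H$ be separable and infinite-dimensional, and let $N,K\ge1$, $R>0$ and $\delta\in(0,1)$. For every $(N,K)$-method there is a nonexpansive mapping $T:\mathbb H\to\mathbb H$, with a fixed point of norm at most $R$, such that*

$$\|x_{N+1}-Tx_{N+1}\|\ge2^{-36}R\,N^{-1+2^{-K}}$$

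*with probability at least $1-\delta$.*

Affine mappings cannot prove this theorem, because for them the single average $M_Nw_0$ has residual at most $2R/N$. We use a nonlinear chain of $K+1$ plane rotations. Each rotation is switched on only near the centers of all the preceding ones. A Mann run cannot approach a center quickly, so each run uncovers at most one new plane.

We first construct one link of the chain. Its parameter $t$ acts as a gate, which is open at $t=0$ and closed at $t=1$.

**Lemma 3.1.** *Let $1\le\rho\le N$ and $c=(1+2\rho)(1,1)\in\mathbb R^2$. There are continuous maps $\Gamma:[0,1]\times\mathbb R^2\to\mathbb R^2$ and $g:\mathbb R^2\to[0,1]$ with the following properties, where $W=\Gamma(0,\cdot)$.*

*(a) $Wc=c$ and $g(c)=0$. If $\|v\|\le1$, then $g(v)=1$ and $\Gamma(1,v)=0$.*

*(b) For all $t,t',v,v'$,*

$$\|\Gamma(t,v)-\Gamma(t',v')\|^2\le\|v-v'\|^2-\frac{\rho^2}{2N}|g(v)-g(v')|^2+360\rho\,|t-t'|^2 .$$

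*(c) If $v^{k+1}\in[v^k,Wv^k]$ for $0\le k<l$, where $l\le N$, then $g(v^0)\le2g(v^l)+2N/\rho^2$.*

*(d) If $g(v)>0$, then $\|v-Wv\|\ge1/4$.*

*Proof.* Let $D$ be the closed disc with center $c$ and radius $\rho$. Let $\Sigma=[1,1+4\rho]^2$, a square with center $c$. Let $U$ be the rotation about $c$ through the angle $\omega\in(0,\pi/3]$ given by $2\sin(\omega/2)=1/\rho$. Thus

$$1-\cos\omega=\frac1{2\rho^2},\qquad\|v-Uv\|=\frac{\|v-c\|}\rho .$$

With $\eta=1/(2N)$, define

$$Z=I-\eta(I-P_D),\qquad W=UZP_\Sigma,\qquad g(v)=\min\{1,\operatorname{dist}(v,D)/\rho\}.$$

The square contains the disc of radius $2\rho$ about $c$, so $g(P_\Sigma v)=g(v)$. Choose $\vartheta\in(0,\pi/2]$ with $\cos\vartheta=1-1/\rho$, and put

$$a=-(\rho-1)W0,\qquad\Gamma(t,v)=a+\cos(t\vartheta)(Wv-a).$$

(a) The claims about $c$ are clear. If $\|v\|\le1$, then $P_\Sigma v=(1,1)$. Hence $g(v)=1$ and $Wv=W0$. It follows that $\Gamma(1,v)=a/\rho+(1-1/\rho)W0=0$.

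(b) Since $I-P_D$ is firmly nonexpansive and $\eta\le1$,

$$\|Zy-Zy'\|^2\le\|y-y'\|^2-\eta\|(I-P_D)y-(I-P_D)y'\|^2\le\|y-y'\|^2-\eta\rho^2|g(y)-g(y')|^2.$$

Taking $y=P_\Sigma v$ and $y'=P_\Sigma v'$ gives

$$\|Wv-Wv'\|^2\le\|v-v'\|^2-\eta\rho^2|g(v)-g(v')|^2. \tag{3.4}$$

The corner $(1,1)$ is at distance $2\sqrt2\rho$ from $c$. The map $Z$ moves it by $\eta(2\sqrt2-1)\rho\le1$, and $U$ moves its image by at most $2\sqrt2$. Thus $\|W0\|\le3\sqrt2+1<6$. Also $\|Wv-W0\|\le\operatorname{diam}\Sigma<6\rho$. Consequently

$$\|Wv-a\|=\|Wv-W0+\rho W0\|\le12\rho .$$

For vectors $u,u'$ and angles $\alpha,\alpha'$, we have the identity

$$\|u\cos\alpha-u'\cos\alpha'\|^2+\|u\sin\alpha-u'\sin\alpha'\|^2=\|u-u'\|^2+2\big(1-\cos(\alpha-\alpha')\big)\langle u,u'\rangle .$$

Apply it with $u=Wv-a$, $u'=Wv'-a$, $\alpha=t\vartheta$ and $\alpha'=t'\vartheta$. This gives

$$\|\Gamma(t,v)-\Gamma(t',v')\|^2\le\|Wv-Wv'\|^2+144\rho^2\vartheta^2|t-t'|^2 .$$

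Since $\vartheta\le\pi/2$, we have $\vartheta^2\le\frac{\pi^2}4(1-\cos\vartheta)\le\frac5{2\rho}$. Together with (3.4), this proves (b).

(c) We show that every $v^+\in[v,Wv]$ satisfies

$$g(v^+)\ge(1-\eta)g(v)-\rho^{-2}. \tag{3.5}$$

We may assume that $g(v)>0$. Put $y=P_\Sigma v$, $u=(y-c)/\|y-c\|$ and $r=\rho\big(1+(1-\eta)g(v)\big)\le2\rho$. The projection inequality gives

$$\langle v-c,u\rangle\ge\|y-c\|\ge r .$$

The vector $Zy-c$ is a positive multiple of $u$ and has length at least $r$. Hence $\langle Wv-c,u\rangle\ge r\cos\omega$. Therefore

$$\|v^+-c\|\ge r\cos\omega\ge r-1/\rho,$$

which proves (3.5). Iterating (3.5) and using $(1-\eta)^l\ge1/2$ gives (c).

(d) Here $\|v-c\|>\rho\ge1$. We have $W=U$ on $D$, and $I-U$ maps the boundary of $D$ onto the unit circle. Choose $y$ on this boundary with $y-Wy=(v-c)/\|v-c\|$. Then

$$\langle y-Wy,y-c\rangle=\rho^2(1-\cos\omega)=\tfrac12 .$$

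Since $W$ is nonexpansive, $I-W$ is monotone. Hence

$$\langle v-Wv,v-y\rangle\ge\langle y-Wy,v-y\rangle=\|v-c\|-\tfrac12\ge\tfrac12\|v-c\| .$$

As $\|v-y\|\le2\|v-c\|$, assertion (d) follows. □

In (b), a link of radius $\rho$ gains a term of order $\rho^2/N$, while its gate costs a term of order $\rho$. One link can therefore pay for the gate of a next link of radius about $\rho^2/N$. This is the recursion that governed the windows in the upper bound.

**Lemma 3.2.** *Suppose that $N^{2^{-K}}\ge2^{31}$, and let $E=(\mathbb R^2)^{K+1}$. There is a nonexpansive mapping $F:E\to E$ with the following properties.*

*(i) $F$ has a fixed point of norm at most $5\cdot2^{31}N^{1-2^{-K}}$.*

*(ii) Let $s\le K$. If a sequence of at most $N$ Mann steps for $F$ starts at an $s$-small point, then all its points are $s'$-blind for every $s'>s$. Here $\varphi=0$ and $\Psi=F$.*

*(iii) Every $(K+1)$-small point $z$ satisfies $\|z-Fz\|\ge1/4$.*

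*Proof.* For $1\le s\le K+1$, set

$$\rho_s=2^{7s+24}N^{1-2^{s-1-K}},\qquad\theta_s=8^{-s}.$$

Then $\rho_1\le N$, $\rho_{K+1}\ge1$, and

$$\rho_s=2^{-7s-10}\rho_{s-1}^2/N\qquad(s\ge2). \tag{3.6}$$

It follows that $\rho_s\le\rho_{s-1}/2$, so all the radii lie in $[1,N]$. Taking $s=K+1$ in (3.6) also gives

$$N/\rho_i^2\le2^{-7K-17}\le\theta_K/4\qquad(i\le K). \tag{3.7}$$

Let $\Gamma_s,W_s,g_s,c_s$ be given by Lemma 3.1 for the radius $\rho_s$. Define $\gamma_0=0$ and

$$\gamma_s(z)=\max_{i\le s}g_i(z_i),\qquad t_s(z)=\min\Big\{1,\Big(\frac{\gamma_{s-1}(z)}{\theta_s}-1\Big)_+\Big\},\qquad F_s(z)=\Gamma_s\big(t_s(z),z_s\big).$$

Gate $s$ is open when $\gamma_{s-1}\le\theta_s$ and closed when $\gamma_{s-1}\ge2\theta_s$. Note that $F_s$ depends only on $z_1,\dots,z_s$.

*Nonexpansiveness.* Given $z,z'$, put $b_i=|g_i(z_i)-g_i(z_i')|^2$. Then $|t_s(z)-t_s(z')|^2\le64^s\sum_{i<s}b_i$. By Lemma 3.1(b),

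$$\|Fz-Fz'\|^2\le\|z-z'\|^2-\sum_i\Big(\frac{\rho_i^2}{2N}-\sum_{s>i}360\cdot64^s\rho_s\Big)b_i .$$

For $s>i$, (3.6) gives $360\cdot64^s\rho_s\le2^{-s}\rho_i^2/(2N)$. Every bracket is therefore nonnegative.

(i) At $(c_1,\dots,c_{K+1})$ all gates are open, so this point is fixed. Its squared norm is at most $18\sum_s\rho_s^2\le24\rho_1^2$.

(ii) Let $z^0,z^1,\dots$ be the sequence. We claim that each of its points satisfies

$$\gamma_s(z^l)\ge2\theta_{s+1}. \tag{3.8}$$

Suppose that this fails for some $l$. We show by induction on $i\le s$ that

$$g_i(z_i^k)\le\theta_s\qquad\text{for all }0\le k\le l. \tag{3.9}$$

If (3.9) holds for all smaller indices, then $\gamma_{i-1}(z^k)\le\theta_s\le\theta_i$ for $k\le l$. So gate $i$ is open throughout, and the $i$th block makes Mann steps for $W_i$. Apply Lemma 3.1(c) between the times $k$ and $l$. With (3.7), this gives

$$g_i(z_i^k)\le2g_i(z_i^l)+2N/\rho_i^2\le4\theta_{s+1}+\theta_s/2=\theta_s .$$

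This proves (3.9). However, $z^0$ is $s$-small, so $g_s(z_s^0)=1>\theta_s$. The contradiction proves (3.8).

By (3.8), all gates with index $i>s$ stay closed. By Lemma 3.1(a) and induction on $k$, we obtain $\|z_i^k\|\le1$ and $F_i(z^k)=0$ for all $i>s$. Since each $F_i$ depends only on the first $i$ blocks, every $z^k$ is $s'$-blind for $s'>s$.

(iii) We have $g_{K+1}(z_{K+1})=1$. Let $i$ be the least index with $g_i(z_i)>0$. Gate $i$ is then open, so Lemma 3.1(d) gives $\|z_i-F_i(z)\|\ge1/4$. □

*Proof of Theorem 3.2.* The class of $(N,K)$-methods is invariant under rescaling. For given $N$ and $K$, it therefore suffices to treat one convenient value of $R$.

In each of the two cases below we choose a nonexpansive $F:E\to E$, take $V$ from Lemma 2.2, and put $T=VFV^*$. This mapping is nonexpansive, and $V$ maps fixed points of $F$ to fixed points of $T$. Under $V^*$, Mann steps for $T$ become Mann steps for $F$. Moreover,

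$$\|x-Tx\|\ge\|V^*x-FV^*x\|.$$

We work on the event (2.2).

**Case I:** $N^{2^{-K}}\ge2^{31}$. Take $F$ from Lemma 3.2 and $R=5\cdot2^{31}N^{1-2^{-K}}$.

We claim that all points of run $s$ are $s'$-blind for every $s'>s$. If this holds for the earlier runs, then the first point of run $s$ is $s$-small by (2.2). Lemma 3.2(ii) then gives the claim for run $s$.

There are at most $K$ runs, so $z^1,\dots,z^N$ are $(K+1)$-blind. By (2.2), $z^{N+1}$ is $(K+1)$-small. By Lemma 3.2(iii), the residual is at least $1/4\ge2^{-36}RN^{-1+2^{-K}}$.

**Case II:** $N^{2^{-K}}<2^{31}$. Here a standard shift construction suffices. Let $m=N+1$ and $E=\mathbb R^m$, and define

$$F(z)=\big(2m,\ (z_1-1)_+,\ \dots,\ (z_{m-1}-1)_+\big).$$

This mapping is nonexpansive. It has the fixed point $z_i=2m-i+1$, whose norm is at most $R=2m^{3/2}$.

An $s$-small point is $s'$-blind for every $s'>s$. By (2.2) and induction, $z^k$ is $k$-small. Hence $z=z^{N+1}$ satisfies

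$$\sum_{i=1}^m\big(F_i(z)-z_i\big)\ge m+1-z_m\ge m .$$

The residual is at least $\sqrt m=R/(2m)\ge R/(4N)\ge2^{-33}RN^{-1+2^{-K}}$. □

**Corollary 3.2.** *Let $N\ge4$. With $K=\lceil\log_2\log_2N\rceil$ runs, Algorithm 3.2 guarantees a residual of at most $1280R/N$. Conversely, let $\mathbb H$ be separable and infinite-dimensional, and let $C\ge1$. If an $(N,K)$-method guarantees a residual of at most $CR/N$ with probability at least $1/2$ for every $T$ satisfying $(A_1)$, then*

$$K\ge\log_2\log_2N-\log_2(36+\log_2C).$$

*Proof.* The first choice of $K$ gives $N^{2^{-K}}\le2$. For the converse, translate $w_0$ to the origin. Theorem 3.2 with $\delta=1/4$ gives $N^{2^{-K}}\le2^{36}C$. □

**Remark 3.2.** A Mann step for $(I+T)/2$ is also a Mann step for $T$. Theorem 3.2 therefore holds for firmly nonexpansive mappings, with half the constant. For $K=1$, it shows that no extrapolation from a single stored trajectory, linear or nonlinear, improves the worst-case order $N^{-1/2}$.

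## 4. Applications

### 4.1. The variational inclusion problem

**Corollary 4.1.** *Let $B$ be $\kappa$-inverse strongly monotone, let $G$ be maximal monotone, and let $0<\mu\le2\kappa$. Suppose that $B+G$ has a zero within distance $R$ of $w_0$. Let $w$ be the output of Algorithm 3.2 for $T_\mu$, with the parameters of Corollary 3.1. Then $v=T_\mu w$ satisfies*

$$\operatorname{dist}\big(0,(B+G)v\big)\le\frac{640R}{\mu}\,N^{-1+2^{-K}}.$$

*Proof.* The vector $\mu^{-1}\big((I-\mu B)w-(I-\mu B)v\big)$ belongs to $(B+G)v$. Since $I-\mu B$ is nonexpansive, its norm is at most $\|w-v\|/\mu$. Now apply (3.3). □

Varying the step sizes within $(0,2\kappa]$ cannot improve this order. Indeed, take $G=0$ and $B=(I-T)/(2\kappa)$ with $T$ nonexpansive. Then $B$ is $\kappa$-inverse strongly monotone, and every such forward-backward step is a Mann step for $T$. Hence Theorem 3.2 applies.

### 4.2. Viscosity solutions and common solutions

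Strong convergence to the viscosity solution can be combined with the optimal residual order while corrections remain rare.

---

**Algorithm 4.1.** Viscosity method with rare corrections

Choose $v_0$. For $l=1,2,\dots$, compute

$$u_l=\psi_lQ(v_{l-1})+(1-\psi_l)v_{l-1}.$$

Let $v_l$ be the output of Algorithm 3.2 started at $u_l$, with the parameters of Corollary 3.1 for $2^l$ evaluations and $1+\lceil\log_2l\rceil$ runs.

---

**Theorem 4.1.** *Let $T$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and let $Q$ be a $\theta$-contraction. Let $\psi_l\in(0,1)$ satisfy $\psi_l\to0$ and $\sum\psi_l=\infty$. Then $v_l$ converges strongly to the unique point $p$ with $p=P_{\operatorname{Fix}(T)}Q(p)$.*

*Moreover, with $N=2^{l+1}$, the computation of $v_l$ uses at most $N$ evaluations of $T$ and $O(\log N\log\log N)$ restarts, and*

$$\|v_l-Tv_l\|\le\frac{2560R}{N},\qquad R=\max\Big\{\|v_0-p\|,\frac{\|Qp-p\|}{1-\theta}\Big\}.$$

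*Proof.* The point $p$ exists and is unique by Banach's theorem. Put $\beta_l=(1-\theta)\psi_l$. By Remark 3.1,

$$\|v_l-p\|\le\|u_l-p\|\le(1-\beta_l)\|v_{l-1}-p\|+\psi_l\|Qp-p\| .$$

By induction, $\|u_l-p\|\le R$. Corollary 3.1 gives the residual bound, and summing over the stages gives the two counts.

Since $I-T$ is demiclosed [4], every weak cluster point of $(v_l)$ is a fixed point. Also $u_l-v_{l-1}\to0$. The projection inequality therefore gives $\limsup\langle Qp-p,u_l-p\rangle\le0$. Finally,

$$\|v_l-p\|^2\le\|u_l-p\|^2\le(1-\beta_l)\|v_{l-1}-p\|^2+2\psi_l\langle Qp-p,u_l-p\rangle,$$

and Lemma 2.3 applies. □

**Remark 4.1.** Let $S$ be nonexpansive, let $0<\mu<2\kappa$, and suppose that $\mathcal C=(B+G)^{-1}(0)\cap\operatorname{Fix}(S)$ is nonempty. The mapping $T_\mu$ is averaged [4]. Hence there is $b>0$ such that $x=T_\mu Sx$ and $q\in\mathcal C$ imply

$$\|x-q\|^2\le\|Sx-q\|^2-b\|Sx-x\|^2 .$$

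This forces $Sx=x$, so $\operatorname{Fix}(T_\mu S)=\mathcal C$. Theorem 4.1 with $T=T_\mu S$ thus yields the common solution sought in [9]. The rate concerns the residual of $T_\mu S$, not the two residuals separately.

### 4.3. The convex optimization problem

Consider the minimization of $\mathcal J=f+h$. Here $f$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, convex and lower semicontinuous. Assume that there is a minimizer $p$ with $\|w_0-p\|\le R$.

For the lower bound we take $h=0$, and the oracle returns $f(x)$ and $\nabla f(x)$. A run now consists of steps

$$x_{k+1}=x_k-\mu_k\nabla f(x_k),\qquad 0\le\mu_k\le2/L .$$

These are exactly the Mann steps for $I-(2/L)\nabla f$.

---

**Algorithm 4.2.** Inertia between runs

Let $T=(I+L^{-1}\partial h)^{-1}(I-L^{-1}\nabla f)$, $n=\lfloor N/K\rfloor$ and $w_{-1}=w_0$. For $s=1,\dots,K$, compute

$$y_s=w_{s-1}+\frac{s-2}{s+1}(w_{s-1}-w_{s-2}),\qquad w_s=T^ny_s .$$

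---

**Theorem 4.2.** *Let $1\le K\le N$.*

*(a) Algorithm 4.2 uses at most $N$ forward-backward steps in $K$ runs, and*

$$\mathcal J(w_K)-\mathcal J(p)\le\frac{4LR^2}{NK}.$$

*(b) Let $\mathbb H$ be separable and infinite-dimensional, and let $\delta\in(0,1)$. For every $(N,K)$-method there is a convex $f$, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$, such that with probability at least $1-\delta$,*

$$f(x_{N+1})-\min f\ge\frac{LR^2}{3600NK}.$$

Part (a) applies the argument of Beck and Teboulle [5] to $T^n$. Part (b) uses a chain with flat links, as in [22], together with a bound on the speed of each coordinate.

*Proof.* (a) By [5, Lemma 2.3], for every $y\in\mathbb H$ and $u\in\operatorname{dom}h$,

$$\tfrac2L\big(\mathcal J(Ty)-\mathcal J(u)\big)\le\|y-u\|^2-\|Ty-u\|^2 .$$

In particular, $\mathcal J$ does not increase along a run. Summing over $n$ steps gives

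$$\tfrac{2n}L\big(\mathcal J(T^ny)-\mathcal J(u)\big)\le\|y-u\|^2-\|T^ny-u\|^2. \tag{4.1}$$

For $s\ge1$, put

$$r_s=\frac{s+1}2,\qquad d_s=\mathcal J(w_s)-\mathcal J(p),\qquad q_s=r_sw_s-(r_s-1)w_{s-1},$$

and let $q_0=w_0$. Then $r_sy_s-(r_s-1)w_{s-1}=q_{s-1}$. Apply (4.1) with $y=y_s$ and $u=(1-1/r_s)w_{s-1}+p/r_s$. By convexity,

$$\tfrac{2n}L\big(r_s^2d_s-r_s(r_s-1)d_{s-1}\big)\le\|q_{s-1}-p\|^2-\|q_s-p\|^2,$$

where the term with $d_{s-1}$ is absent for $s=1$. Since $r_s(r_s-1)\le r_{s-1}^2$ for $s\ge2$, summation gives

$$d_K\le\frac{2LR^2}{n(K+1)^2}.$$

It remains to use $n\ge N/(2K)$.

(b) Let $n=\lceil N/K\rceil$ and $m=2K+1$. By rescaling, we may take $L=1$ and $R^2=25m^3$. Define $\chi:\mathbb R\to\mathbb R$ by $\chi(0)=0$ and $\chi'(u)=\min\{1,(u-3)_+\}$. On $E=\mathbb R^m$, put

$$\varphi(z)=\frac1{4n}\sum_{i=1}^m\chi(z_{i-1}-z_i),\qquad z_0:=5m .$$

This function is convex and has a $1$-Lipschitz gradient. Its minimum $0$ is attained at $(5m,\dots,5m)$, a point of norm $R$. Take $\Psi=\nabla\varphi$ in Lemma 2.2, set $f=\varphi\circ V^*$, and work on the event (2.2).

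Cut the runs into pieces of at most $n$ points, using at most $K+N/n\le2K$ pieces. Each partial derivative of $\varphi$ is bounded in absolute value by $1/(4n)$. Hence each coordinate moves by less than $1/2$ within a piece.

If a piece starts at an $s$-small point, then $|z_i|\le3/2$ for all $i\ge s$ throughout the piece. Let $s'>s$. The terms of $\varphi$ with $i>s$ then vanish, together with their gradients, at both $z$ and $\Pi_{s'}z$. So all points of the piece are $s'$-blind.

By (2.2) and induction over the pieces, the output $z=z^{N+1}$ is $m$-small. Thus $\sum_i(z_{i-1}-z_i)\ge5m-1\ge4m$. Since $\chi$ is convex and nondecreasing,

$$\varphi(z)\ge\frac m{4n}\chi(4)=\frac m{8n}=\frac{R^2}{200nm^2}\ge\frac{R^2}{3600NK},$$

where we used $n\le2N/K$ and $m\le3K$. □

### 4.4. The transportation problem

Consider $\min\{h(x):Ax=b\}$ in finite dimension, where $h$ is proper, convex and lower semicontinuous. Assume that a primal-dual solution exists. The transportation problem is the case in which $A$ takes row and column sums and $h$ is the cost plus the indicator function of the nonnegative matrices.

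Let $\tau,\sigma>0$ satisfy $\tau\sigma\|A\|^2<1$. Without its inertial term, the primal-dual step of [9, Algorithm 4.5] has the form $T(u,\lambda)=(x,y)$, where

$$x=(I+\tau\partial h)^{-1}\big(u-\tau A^*(\lambda+\sigma(Au-b))\big),\qquad y=\lambda+\sigma(Ax-b).$$

With $\Lambda=\tau^{-1}I-\sigma A^*A$, this reads

$$\Lambda(u-x)\in\partial h(x)+A^*y,\qquad \sigma^{-1}(\lambda-y)=b-Ax .$$

Thus $T$ is the resolvent of a monotone operator for the Hilbert norm $(\langle\Lambda x,x\rangle+\sigma^{-1}\|y\|^2)^{1/2}$; compare [12]. In particular, $T$ is nonexpansive in that norm.

Run Algorithm 3.2 in this norm with the parameters of Corollary 3.1, and apply $T$ once more. Since $\tau\Lambda^2\preceq\Lambda$, the resulting pair satisfies

$$\Big(\tau\operatorname{dist}\big(0,\partial h(x)+A^*y\big)^2+\sigma\|Ax-b\|^2\Big)^{1/2}\le640\,R\,N^{-1+2^{-K}},$$

where $R$ bounds the initial distance to a primal-dual solution in the same norm. No sharpness or nondegeneracy assumption is needed.

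## 5. Conclusions

We have determined, up to absolute constants, what a given number of corrections can achieve in the worst case in infinite-dimensional Hilbert space. With $N$ evaluations in $K$ runs, the optimal fixed point residual is of order $RN^{-1+2^{-K}}$, and plain averaging attains it. For smooth convex minimization with $K\le N$, the optimal objective gap is of order $LR^2/(NK)$. Full acceleration therefore takes about $\log_2\log_2N$ corrections in the first problem and a number proportional to $N$ in the second.

We have not optimized the constants, and we make no claim about numerical performance. Our averaging algorithms choose their waiting times randomly or from the observed orbit. It remains open whether a deterministic method with all coefficients fixed in advance can attain (1.2) for every $K$.
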